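# Irredundant judgements and the dimension of comparative probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of comparative probability judgements on $n$ atoms can be summarised by deleting redundant judgements, or by listing probability measures whose unanimous comparisons are exactly the implied ones. We determine how large these summaries must be in the worst case. The largest irredundant set of judgements between disjoint non-empty events has size $\Theta(3^n/\sqrt n)$. If the associated digraph is acyclic, it has size exactly $2^{n-1}-n+1$. The number of measures needed for a compatible set of judgements is $\Theta(3^n/\sqrt n)$ in the worst case, even for acyclic digraphs. For comparisons between singletons, and for arborescences, it drops to $\Theta(\varphi^n/\sqrt n)$, where $\varphi$ is the golden ratio.

*Keywords:* Comparative probabilities, credal sets, redundancy, multi-prior representations, antichains

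## 1. Introduction

Comparative probability, which goes back to de Finetti [7], describes beliefs through statements that one event is at least as probable as another. When only some pairs of events are compared, the natural numerical counterpart is a set of probability measures, and a comparison is accepted when all of them agree on it. The relations obtained in this way were characterised by Ríos Insua [14] and by Alon and Lehrer [1].

To work with such a model one needs a description of manageable size. Miranda and Destercke [11] showed that comparisons between singletons of an $n$-element space give a credal set with at most $2^{n-1}$ extreme points. Erreygers and Miranda [6] treated arbitrary events by means of a digraph. They bounded the number of extreme points by $n!\,2^n$ and the number of judgements by $3^n-2^{n+1}+1$. They also discussed the deletion of redundant judgements, and proposed bounding the number of remaining constraints as a route to better estimates.

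We determine how far such reductions can go. Besides the number of irredundant judgements, we study the *dimension* of an assessment: the least number of probability measures that reproduces all its implied comparisons. The extreme points always suffice for this purpose, so the bounds on their number also bound the dimension. Table 1 lists the results, with $\varphi:=(1+\sqrt5)/2$.

| Quantity | Assessments | Bound from [6, 11] | Worst case |
|---|---|---|---|
| Irredundant judgements | arbitrary | $3^n-2^{n+1}+1$ | $\Theta(3^n/\sqrt n)$ |
| Irredundant judgements | acyclic | $3^n-2^{n+1}+1$ | $2^{n-1}-n+1$ |
| Dimension | arbitrary compatible, or acyclic | $n!\,2^n$ | $\Theta(3^n/\sqrt n)$ |
| Dimension | elementary, or arborescences | $2^{n-1}$ | $\Theta(\varphi^n/\sqrt n)$ |

*Table 1: Worst-case sizes for judgements between disjoint non-empty events.*

The two upper bounds of order $3^n/\sqrt n$ are easy, and there the contribution lies in the matching constructions. The closest earlier results we know of concern complete orders, where the largest number of facets is $\Omega(\varphi^n)$ and $O(1.71^n)$ [5], and simple games, which yield assessments of dimension $\Omega(2^n/n^{3/2})$ [13].

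Section 2 fixes the terminology. Section 3 treats irredundant judgements and Section 4 the dimension. Section 5 discusses related problems and the origin of the techniques, and Section 6 concludes. The proofs are in the appendix.

## 2. Comparative assessments and their representations

Let $\mathcal X$ be a set of $n\ge2$ atoms. A *judgement* is a pair $(A,B)$ of disjoint non-empty events, read as $A\succeq B$; these are the pairs counted in [6, Proposition 4]. An *assessment* $\mathcal C$ is a set of judgements. Its *credal set* $\mathcal M_{\mathcal C}$ consists of the probability mass functions $p$ with $p(A)\ge p(B)$ for all $(A,B)\in\mathcal C$. The assessment is *compatible* if $\mathcal M_{\mathcal C}\neq\emptyset$, and *elementary* if it compares only singletons.

We identify a comparison $(A,B)$ with the vector $\mathbb I_A-\mathbb I_B\in\{-1,0,1\}^{\mathcal X}$, and order vectors coordinatewise. For any vector $x$ we write $x(A):=\sum_{y\in A}x(y)$. As the constraints are homogeneous, we often use non-negative *weight vectors* in place of mass functions. Such a vector $x$ *refutes* $(A,B)$ if $x(A)<x(B)$.

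The digraph $\mathcal G_{\mathcal C}$ of [6] has a node for every atom and every judgement. The node of $(A,B)$ receives an edge from each atom of $A$ and sends one to each atom of $B$. We call $\mathcal C$ *acyclic* if this digraph has no directed cycle. By [6, Proposition 10], this holds if and only if the atoms can be numbered $1,\dots,n$ so that every judgement is *ordered*, meaning that $\max A<\min B$. The weights $x(i)=2^{-i}$ satisfy all ordered judgements strictly, so acyclic assessments are compatible.

### 2.1. Redundancy

A judgement $u\in\mathcal C$ is *redundant* if $\mathcal M_{\mathcal C\setminus\{u\}}=\mathcal M_{\mathcal C}$. By Farkas' lemma, this is equivalent to

$$u\ \ge \sum_{v\in\mathcal C\setminus\{u\}}\lambda_v v\qquad\text{for some }\lambda_v\ge0. \tag{1}$$

An assessment without redundant judgements is *irredundant*.

**Running example.** On $\{1,2,3,4\}$, consider the ordered judgements

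$$\{1\}\succeq\{2\},\quad \{1\}\succeq\{3\},\quad \{1\}\succeq\{4\},\quad \{2,3\}\succeq\{4\},\quad \{1,2\}\succeq\{3,4\}.$$

The weight vectors $(1,2,0,0)$, $(1,1,2,0)$, $(2,2,1,3)$, $(1,0,0,1)$ and $(1,0,1,1)$ each refute the corresponding judgement and satisfy the other four. The assessment is therefore irredundant.

### 2.2. Dimension

Let $\mathcal C$ be compatible. It *implies* a comparison $(A,B)$ of arbitrary events if no member of $\mathcal M_{\mathcal C}$ refutes it. A set $\mathcal P$ of mass functions *represents* $\mathcal C$ if, for all events $A$ and $B$,

$$\mathcal C\text{ implies }(A,B)\iff p(A)\ge p(B)\text{ for all }p\in\mathcal P .$$

The *dimension* $\dim(\mathcal C)$ is the least size of such a set.

Equivalently, $\mathcal P$ must be a subset of $\mathcal M_{\mathcal C}$ that contains a refutation of every comparison that is not implied. The extreme points of $\mathcal M_{\mathcal C}$ form such a subset, but the members of $\mathcal P$ need not be extreme.

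Both of our quantities are bounded by the size of an antichain. By the theorem of de Bruijn, Tengbergen and Kruyswijk [3], the largest antichain in $\{-1,0,1\}^n$ has size

$$T_n:=\Big|\Big\{u\in\{-1,0,1\}^n:\sum_i u(i)=0\Big\}\Big|=(1+o(1))\sqrt{\frac{3}{4\pi n}}\;3^n .$$

**Proposition 1.**

(i) *An irredundant assessment is an antichain, and so has at most $T_n$ judgements.*

(ii) *A compatible assessment has dimension at most $T_n$.*

## 3. The number of irredundant judgements

### 3.1. Arbitrary assessments

Proposition 1(i) uses only the simplest reason for redundancy, namely that one judgement dominates another. In the worst case, the full criterion (1) gains no more than a constant factor.

**Theorem 2.** *There are compatible irredundant assessments on $n$ atoms with*

$$(1+o(1))\,\frac{3^n}{\sqrt{28\pi n}}$$

*judgements. Hence the largest irredundant assessment has size $\Theta(3^n/\sqrt n)$.*

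This limits every other way of storing a credal set as well, including graph decompositions.

**Corollary 3.** *Any binary encoding that distinguishes all comparative credal sets on $n$ atoms uses $\Omega(3^n/\sqrt n)$ bits for some of them.*

### 3.2. Acyclic digraphs

For acyclic assessments the problem has an exact solution. Let $\mathcal X=\{1,\dots,n\}$, with unit vectors $e_1,\dots,e_n$. Define the *label* of an ordered judgement $(A,B)$ as

$$A\cup\{b-1:b\in B\}\ \subseteq\ \{1,\dots,n-1\}.$$

**Lemma 4.** *The ordered judgements with label $\{i_1<\dots<i_r\}$ form a chain $a_1\le b_1\le a_2\le\dots\le b_{r-1}\le a_r$, where*

$$a_k:=\sum_{s\le k}e_{i_s}-\sum_{s\ge k}e_{i_s+1},\qquad b_k:=a_k+e_{i_k+1}.$$

An irredundant assessment of ordered judgements thus uses each of the $2^{n-1}-1$ non-empty labels at most once. The proof of the next result shows that at least $n-2$ labels must remain unused.

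**Theorem 5.** *For every $n\ge2$, the largest irredundant acyclic assessment has exactly $2^{n-1}-n+1$ judgements. The maximum is attained by the ordered judgements $(A,B)$ with $w(A)-w(B)=1$, where $w:=(2,1,\dots,1)$.*

**Running example.** Our example is the extremal assessment for $n=4$. Its labels are $\{1\}$, $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$, while $\{2\}$ and $\{3\}$ are unused.

**Remark 1.** The assessments constructed for Theorems 2 and 5 cannot be shortened by using different judgements either. In both cases some weight vector satisfies all judgements strictly, so the cone of compatible weights has non-empty interior. Each irredundant judgement then defines a facet of this cone, and must occur in every assessment with the same credal set.

**Remark 2.** Substituting either maximum into the McMullen bound [6, Eqn. (3)] gives $2^{\Theta(n^2)}$, which is far larger than $n!\,2^n$. Deleting redundant judgements and then applying that bound therefore cannot improve the worst-case estimate for the number of extreme points, even in the acyclic case.

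## 4. The dimension of a comparative assessment

Our lower bounds come from families of comparisons with two properties: each is refuted by some member of $\mathcal M_{\mathcal C}$, and no member refutes two of them. The dimension is at least the size of any such family.

### 4.1. Acyclic digraphs

Acyclicity reduces the number of irredundant judgements exponentially. We now show that it does not reduce the order of the worst-case dimension.

Fix integers $\nu\ge9$ and $L\ge1$. The possibility space consists of a set $T=\{t_1,\dots,t_{7L}\}$, blocks $Y_1,\dots,Y_L$ of $6\nu$ atoms each, and two atoms $z',z$. It may also contain further atoms, which play no role. With $Y:=\bigcup_\ell Y_\ell$, the assessment $\mathcal C_{\nu,L}$ consists of the following judgements:

- **J1.** $\{t_{i+1}\}\succeq\{t_i\}$ for $1\le i<7L$;
- **J2.** $\{t_1,t_2\}\succeq S$ for every $\nu$-element subset $S$ of a block;
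- **J3.** $\{t_1,\dots,t_5\}\succeq S$ for every $3\nu$-element subset $S$ of a block;
- **J4.** $Y\succeq\{z',z\}$ and $\{z'\}\succeq\{z\}$.

Listing the atoms as $t_{7L},\dots,t_1$, then $Y$, then $z',z$ shows that it is acyclic.

Now partition each block $Y_\ell$ into sets $A_\ell,Z_\ell,B_\ell$ with

$$|A_\ell|=2\nu-3j_\ell,\qquad |Z_\ell|=2\nu+4j_\ell,\qquad |B_\ell|=2\nu-j_\ell,$$

where $j_1$ is any integer with $1\le j_1\le\sqrt\nu/3$, and $j_\ell=0$ for $\ell\ge2$. We call the resulting comparison

$$\Big(T\cup\bigcup_\ell A_\ell,\ \ \{z\}\cup\bigcup_\ell B_\ell\Big)$$

a *test*. The sizes are chosen so that a test can be refuted only by a small margin. As a result, the partition can be read off from any compatible measure that refutes it.

**Lemma 6.** *Every test is refuted by some member of $\mathcal M_{\mathcal C_{\nu,L}}$, and no member refutes two different tests. Consequently,*

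$$\dim(\mathcal C_{\nu,L})\ \ge\ \binom{6\nu}{2\nu,2\nu,2\nu}^{L-1}\ \sum_{j=1}^{\lfloor\sqrt\nu/3\rfloor}\binom{6\nu}{2\nu-3j,\ 2\nu+4j,\ 2\nu-j}.$$

A single large block matches Proposition 1(ii) up to a constant. Many blocks of fixed size give almost the same exponential rate with only linearly many judgements.

**Theorem 7.**

(i) *There is a constant $c>0$ such that, for all sufficiently large $n$, some acyclic assessment on $n$ atoms has dimension at least $c\,3^n/\sqrt n$. Hence the largest dimension is $\Theta(3^n/\sqrt n)$, both among compatible and among acyclic assessments.*

(ii) *For every $\epsilon\in(0,1)$ there is a constant $K_\epsilon$ such that, for all sufficiently large $n$, some acyclic assessment on $n$ atoms with at most $K_\epsilon n$ judgements has dimension at least $(3-\epsilon)^n$.*

### 4.2. Elementary assessments and arborescences

The digraph $\mathcal G_{\mathcal C}$ is an *arborescence* if it is a tree with all edges directed away from a root. Elementary assessments and arborescences have at most $2^{n-1}$ extreme points, and this bound is attained [6, 11]. Exponentially fewer measures than this are always enough to decide comparisons.

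An *up-set* of a partially ordered set is a subset $U$ that contains everything above any of its elements. We write $\min U$ for the set of its minimal elements.

**Lemma 8.** *Let $\mathcal C$ be elementary, or let $\mathcal G_{\mathcal C}$ be an arborescence. There is a partial order on $\mathcal X$ such that $\mathcal C$ is represented by uniform distributions on some of the up-sets $U$ that satisfy*

$$|U|\ \ge\ 2\,|\min U|-1. \tag{2}$$

This reduces the upper bound to a counting problem.

**Lemma 9.** *A partially ordered set with $n$ elements has $O(\varphi^n/\sqrt n)$ up-sets that satisfy (2), with an absolute implied constant.*

**Theorem 10.** *The largest dimension of an elementary assessment on $n$ atoms is $\Theta(\varphi^n/\sqrt n)$. The same holds for assessments whose digraph is an arborescence. Both lower bounds are attained by an elementary assessment with $n-1$ judgements.*

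## 5. Connection with other fields

### 5.1. Complete orders and polytopes

For complete additive orders, minimal determining sets of comparisons were studied by Fishburn, Pekeč and Reeds [8]. Maclagan [10] asked how many facets the associated polytope can have. Chevyrev, Searles and Slinko [5] proved that the maximum is at least the Fibonacci number $F_{n+1}$ and is $O(1.71^n)$. By Theorems 2 and 5, incomplete assessments, even acyclic ones, can therefore need exponentially more judgements than any such order. The proof of Theorem 2 places lattice points on a sphere, a device familiar from Behrend's construction [2].

The sets in J2 and J3 are the vertices of hypersimplices. These polytopes also underlie Castillo and Ferroni's construction of 0/1-polytopes with almost factorially many facets [4]. Their count is the analogue of the number of extreme points, which bounds the dimension only from above.

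### 5.2. Simple games

The dimension of a simple game is the least number of weighted games whose intersection it is [15]. For $N$ players, its maximum is at most $\binom N{\lfloor N/2\rfloor}$ [15] and at least $\frac1N\binom N{\lfloor N/2\rfloor}$, by a result of Olsen, Kurz and Molinero [13].

A simple game gives an acyclic assessment on $N+1$ atoms: add an atom $q$, and judge every winning coalition to be at least as probable as $\{q\}$. Reading $p(q)$ as a quota shows that the dimension of the assessment is at least that of the game. This yields the bound $\Omega(2^n/n^{3/2})$ quoted in the introduction.

The antichain argument for Proposition 1(ii) comes from this literature. So does the use of comparisons that cannot be refuted together; see also the hiding sets of Kaibel and Weltge [9].

## 6. Conclusions

Deleting redundant judgements improves the bound of [6, Proposition 4] by a factor of order $\sqrt n$ and no more. The digraph affects the two representations differently. Acyclicity lowers the maximum number of irredundant judgements to $2^{n-1}-n+1$, but leaves the worst-case dimension at $\Theta(3^n/\sqrt n)$. Arborescences and elementary assessments lower the latter to $\Theta(\varphi^n/\sqrt n)$.

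We have not determined the leading constants in the three asymptotic results. For irredundant judgements, the bounds in Proposition 1 and Theorem 2 differ asymptotically by a factor $\sqrt{21}$. We also do not know the largest dimension of the singular acyclic assessments of [6], which include the arborescences.

## References

[1] S. Alon and E. Lehrer. Subjective multi-prior probability: a representation of a partial likelihood relation. *Journal of Economic Theory*, 151:476–492, 2014.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

[3] N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde*, 23:191–193, 1951.

[4] F. Castillo and L. Ferroni. Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247, 2026.

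[5] I. Chevyrev, D. Searles and A. Slinko. On the number of facets of polytopes representing comparative probability orders. *Order*, 30(3):749–761, 2013.

[6] A. Erreygers and E. Miranda. A graphical study of comparative probabilities. *Journal of Mathematical Psychology*, 104, 2021.

[7] B. de Finetti. Sul significato soggettivo della probabilità. *Fundamenta Mathematicae*, 17:298–329, 1931.

[8] P. C. Fishburn, A. Pekeč and J. A. Reeds. Subset comparisons for additive linear orders. *Mathematics of Operations Research*, 27:227–243, 2002.

[9] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

[10] D. Maclagan. Boolean term orders and the root system $B_n$. *Order*, 15:279–295, 1999.

[11] E. Miranda and S. Destercke. Extreme points of the credal sets generated by comparative probabilities. *Journal of Mathematical Psychology*, 64–65:44–57, 2015.

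[12] J. W. Moon and L. Moser. On cliques in graphs. *Israel Journal of Mathematics*, 3:23–28, 1965.

[13] M. Olsen, S. Kurz and X. Molinero. On the construction of high dimensional simple games. arXiv:1602.01581, 2016.

[14] D. Ríos Insua. On the foundations of decision making under partial information. *Theory and Decision*, 33:83–100, 1992.

[15] A. D. Taylor and W. S. Zwicker. *Simple Games: Desirability Relations, Trading, Pseudoweightings*. Princeton University Press, 1999.

## Appendix: Proofs

**Proof of Proposition 1.** If $u\ge v$ are distinct judgements in $\mathcal C$, then $u$ is redundant. This proves (i).

For (ii), consider the vectors in $\{-1,0,1\}^{\mathcal X}$ that $\mathcal C$ does not imply. The maximal ones form an antichain. Choose a refuting member of $\mathcal M_{\mathcal C}$ for each of these. A mass function that refutes $u$ also refutes every $v\le u$, so the chosen mass functions represent $\mathcal C$. ∎

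**Proof of Theorem 2.** Let $\mathcal X=\{0,1,\dots,N\}$ with $N=n-1\ge3$, and put $c:=\lfloor N/3\rfloor$. Let $V$ consist of the vectors $u=\mathbb I_A-\mathbb I_B$, with $A,B\subseteq\{1,\dots,N\}$ disjoint, for which $2|B|-|A|=c$. Note that $B\neq\emptyset$. Let $\mathcal C$ consist of the corresponding judgements $(A\cup\{0\},B)$. The degenerate distribution on $0$ satisfies all of them strictly.

With $\|\cdot\|$ the Euclidean norm, every $u\in V$ satisfies

$$3\sum_{i=1}^N u(i)-\|u\|^2=2|A|-4|B|=-2c .$$

Given $v\in V$, define positive weights by $x(0):=2c+\|v\|^2-1$ and $x(i):=3-2v(i)$ for $i\ge1$. For every $u\in V$,

$$x(0)+\sum_{i=1}^N x(i)u(i)=\|v\|^2-1+\|u\|^2-2\langle u,v\rangle=\|u-v\|^2-1 .$$

This is negative exactly when $u=v$. Thus $x$ refutes the judgement corresponding to $v$ and satisfies all the others, so $\mathcal C$ is irredundant.

Finally, $|V|/3^N$ is the probability that $N$ independent variables, uniform on $\{-1,0,2\}$, sum to $c$. These variables have mean $1/3$, variance $14/9$ and lattice span $1$. The local central limit theorem gives

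$$|V|=(1+o(1))\frac{3^N}{\sqrt{2\pi\cdot14N/9}}=(1+o(1))\frac{3^n}{\sqrt{28\pi n}}.$$

The matching upper bound is Proposition 1(i). ∎

**Proof of Corollary 3.** Let $\mathcal C$ be the assessment of Theorem 2. Suppose that $\mathcal C',\mathcal C''\subseteq\mathcal C$ and $u\in\mathcal C'\setminus\mathcal C''$. A mass function that refutes $u$ and satisfies the rest of $\mathcal C$ lies in $\mathcal M_{\mathcal C''}\setminus\mathcal M_{\mathcal C'}$. The subsets of $\mathcal C$ therefore give $2^{|\mathcal C|}$ different credal sets. ∎

**Proof of Lemma 4.** A judgement $(A,B)$ is ordered exactly when $\max A\le\min B-1$. Hence $A$ is a non-empty initial segment of the label, and $\{b-1:b\in B\}$ is a non-empty final segment. The two segments cover the label and share at most one element.

If they share $i_k$, the judgement is $a_k$. If they are disjoint and $|A|=k$, it is $b_k$. The inequalities follow from $b_k-a_k=e_{i_k+1}$ and $a_{k+1}-b_k=e_{i_{k+1}}$. ∎

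**Proof of Theorem 5.** *Upper bound.* Let $\mathcal C$ be irredundant and acyclic, and number the atoms so that all its judgements are ordered. Since $\mathcal C$ is an antichain, it uses each label at most once by Lemma 4.

The only judgement with label $\{i\}$ is $d_i:=e_i-e_{i+1}$. Put $J:=\{i:d_i\in\mathcal C\}$ and $s:=|J|$. Exactly $n-1-s$ singleton labels are unused.

We claim that for all $i<j$ in $J$, some label with minimum $i$ and maximum $j$ is unused. Suppose that all such labels are used, and let

$$g:=e_i-e_{j+1}=d_i+\dots+d_j .$$

The judgements with label $\{i,j\}$ are $d_i-e_{j+1}$, $g$ and $d_j+e_i$. The first lies strictly below $d_i$ and the last strictly above $d_j$. Hence $g\in\mathcal C$.

For $i<k<j$, the judgements with label $\{i,k,j\}$ are

$$g-e_{i+1}-e_{k+1},\qquad g-e_{k+1},\qquad g+d_k,\qquad g+e_k,\qquad g+e_k+e_j .$$

All but the middle one lie strictly below or strictly above $g$. Hence $g+d_k\in\mathcal C$. But

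$$(j-i)\,g=d_i+d_j+\sum_{i<k<j}(g+d_k),$$

so $g$ is redundant. This contradiction proves the claim.

Different pairs $i<j$ give different unused labels, none of them a singleton. Since $s-\binom s2\le1$ for every integer $s\ge0$,

$$|\mathcal C|\ \le\ (2^{n-1}-1)-(n-1-s)-\binom s2\ \le\ 2^{n-1}-n+1 .$$

*Lower bound.* Consider the vectors $u\in\{-1,0,1\}^n$ with $\langle w,u\rangle=1$ in which every $+1$ precedes every $-1$. Necessarily $u(1)\in\{0,1\}$, and the remaining coordinates sum to $1-2u(1)=\pm1$. For each value of $u(1)$ and each odd-sized support in $\{2,\dots,n\}$, there is exactly one such vector. There are thus $2^{n-1}$ of them. Apart from $e_2,\dots,e_n$, all have entries of both signs. So the assessment $\mathcal C$ in the statement has $2^{n-1}-n+1$ judgements.

Suppose that some $u\in\mathcal C$ satisfies (1). Taking the inner product with $w$ gives $\sum_v\lambda_v\le1$. Evaluating at an atom where $u$ is $-1$ gives $\sum_v\lambda_v\ge1$. As $w$ is strictly positive, it follows that $u=\sum_v\lambda_vv$ is a convex combination. Every $v$ with $\lambda_v>0$ therefore agrees with $u$ wherever $u$ is non-zero.

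Among these vectors, choose $v$ whose last $+1$ lies furthest to the right. Suppose that $v(i)=-1$ and $u(i)=0$. Then another vector in the combination has a $+1$ at $i$. But $i$ lies to the right of every $+1$ of $v$, contradicting the choice of $v$.

Hence $v\ge u$. Since $\langle w,v\rangle=\langle w,u\rangle$, we obtain $v=u$, which is a contradiction. ∎

**Proof of Lemma 6.** *An identity.* Consider one block with its partition, and drop the index $\ell$. Put

$$h:=\nu+j,\qquad \beta:=\frac{\nu+2j}{\nu+j}.$$

Since $0\le j\le\sqrt\nu/3\le\nu/9$, we have $1\le\beta\le11/10$ and $|B|>\nu$. Moreover,

$$|B|+h=3\nu,\qquad |Z|=2\beta h,\qquad 2|B|+\beta h=5\nu. \tag{3}$$

For a weight vector $x$, define

$$\bar x:=\frac{x(Z)}{|Z|},\qquad \sigma:=2|B|-x(B),\qquad \tau:=5\nu-x(B)-h\bar x .$$

By (3),

$$h\bar x=\beta h+\sigma-\tau. \tag{4}$$

Thus $x(Z)=2\beta(\beta h+\sigma-\tau)$ and $3x(B)=6|B|-3\sigma$. From $(\nu+2j)^2=(\nu+j)(\nu+3j)+j^2$ we get $6|B|+2\beta^2h=14\nu+2j^2/(\nu+j)$. Together these give

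$$3x(B)+x(Z)-x(A)=14\nu+\frac{2j^2}{\nu+j}-\big[(3-2\beta)\sigma+2\beta\tau+x(A)\big]. \tag{5}$$

*Every test is refuted.* Give weight $\nu$ to each atom of $T$. In block $\ell$, give weights $0$, $\beta_\ell$ and $2$ to the atoms of $A_\ell$, $Z_\ell$ and $B_\ell$, respectively. Put $x(z)=x(z')=x(Y)/2$.

Within a block, the $\nu$ largest weights sum to $2\nu$, and by (3) the $3\nu$ largest sum to $5\nu$. So J1–J4 hold. The bracket in (5) vanishes in every block. Twice the difference between the right-hand and left-hand weights of the test is therefore

$$\sum_\ell\big(3x(B_\ell)+x(Z_\ell)-x(A_\ell)\big)-14L\nu=\frac{2j_1^2}{\nu+j_1}>0 .$$

*A refutation determines the test.* Let $x$ satisfy J1–J4 and refute a test. Then $x(T)>0$, for otherwise J2 and J4 would give weight zero to both sides of the test. Rescale so that $x(T)=7L\nu$; this scaling does not depend on the test.

By J1, the atoms $t_1,\dots,t_k$ have total weight at most $k\nu$. So for subsets $S$ of a block,

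$$x(S)\le2\nu\ \text{ if }|S|=\nu,\qquad x(S)\le5\nu\ \text{ if }|S|=3\nu. \tag{6}$$

In each block, averaging the first inequality over the $\nu$-subsets of $B$ gives $\sigma\ge0$. Averaging the second over the sets $B\cup S$, with $S$ an $h$-subset of $Z$, gives $\tau\ge0$.

By J4, $x(z)\le x(Y)/2$. As $x$ refutes the test, it follows that

$$\sum_\ell\big(3x(B_\ell)+x(Z_\ell)-x(A_\ell)\big)>14L\nu .$$

By (5), the brackets of all blocks sum to less than $2j_1^2/(\nu+j_1)<2/9$. All their terms are non-negative, and $3-2\beta\ge4/5$. In every block we thus have

$$x(A)<\tfrac29,\qquad \sigma<\tfrac5{18},\qquad 2\beta\tau<\tfrac29 .$$

We now bound the weight of each atom $y$ of the block.

- If $y\in A$, then $x(y)<2/9$.

- If $y\in B$, average the first inequality of (6) over the $\nu$-subsets of $B\setminus\{y\}$. This gives $x(B)-x(y)\le2(|B|-1)$, so $x(y)\ge2-\sigma>3/2$.

- If $y\in Z$, average the second inequality of (6) over the sets $B\cup S$, first for the $h$-subsets $S$ of $Z$ that avoid $y$, and then for those that contain $y$. This gives
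$$0\le\tau+\frac{h}{|Z|-1}\big(x(y)-\bar x\big),\qquad 0\le\tau-\frac{|Z|-h}{|Z|-1}\big(x(y)-\bar x\big).$$
Both fractions are at least $h/|Z|=1/(2\beta)$, so $|x(y)-\bar x|\le2\beta\tau<2/9$. By (4) and $h\ge9$, we also have $|\bar x-\beta|<1/30$. Since $1\le\beta\le11/10$, we conclude that $1/2<x(y)<3/2$.

Hence $A_\ell=\{y\in Y_\ell:x(y)<1/2\}$ and $B_\ell=\{y\in Y_\ell:x(y)>3/2\}$ for every $\ell$, so $x$ determines the test. The stated lower bound is the number of tests. ∎

**Proof of Theorem 7.** The construction needs $L(6\nu+7)+2$ atoms, and Lemma 6 allows additional ones.

For (i), take $L=1$ and $\nu=\lfloor(n-9)/6\rfloor$. In each term of the sum in Lemma 6, the three parts differ from $2\nu$ by at most $4\sqrt\nu/3$. By Stirling's formula, each term is $\Omega(3^{6\nu}/\nu)$, uniformly in $j$. There are $\lfloor\sqrt\nu/3\rfloor$ terms, so the sum is $\Omega(3^n/\sqrt n)$. The upper bound is Proposition 1(ii).

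For (ii), note that $R:=\binom{6\nu}{2\nu,2\nu,2\nu}\ge3^{6\nu}/(6\nu+1)^2$. We can therefore fix $\nu\ge9$ with $R^{1/(6\nu+7)}>3-\epsilon$. Take $L=\lfloor(n-2)/(6\nu+7)\rfloor$. The dimension is at least $R^{L-1}$, which exceeds $(3-\epsilon)^n$ for large $n$. The number of judgements is

$$L\Big(7+\binom{6\nu}{\nu}+\binom{6\nu}{3\nu}\Big)+1,$$

which is at most $K_\epsilon n$ for a constant $K_\epsilon$ depending only on $\epsilon$. ∎

**Proof of Lemma 8.** Call $U\subseteq\mathcal X$ a *top set* if it contains every atom from which $\mathcal G_{\mathcal C}$ has a directed path into $U$. Let $\mathcal U$ be the family of non-empty top sets whose uniform distribution lies in $\mathcal M_{\mathcal C}$. We need two facts about this family.

First, every $p\in\mathcal M_{\mathcal C}$ is a mixture of uniform distributions on members of $\mathcal U$. In the elementary case, decompose $p$ along its level sets $\{y:p(y)\ge a\}$, $a>0$. For an arborescence, every extreme point is uniform on a top set by [6, Theorem 22].

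Second, every non-empty top set contained in a member of $\mathcal U$ belongs to $\mathcal U$. Indeed, in both cases $|A|=1$ for all $(A,B)\in\mathcal C$. A non-empty top set $U$ therefore belongs to $\mathcal U$ exactly when $|U\cap B|\le1$ for all $(A,B)\in\mathcal C$.

Group the atoms into classes of mutually reachable atoms, and order each class linearly in any way. For atoms in different classes, put $y<y'$ if there is a directed path from $y'$ to $y$. This defines a partial order in which every top set is an up-set and a union of classes.

Let $u\in\{-1,0,1\}^{\mathcal X}$ be a comparison that is not implied. By the first fact, $u(U)<0$ for some $U\in\mathcal U$. Choose such a $U$ minimal under inclusion, and put $k:=|\min U|$. The minimal elements of $U$ lie in distinct classes $C_1,\dots,C_k$, and each $U\setminus C_i$ is a top set.

By the second fact and minimality, $u(U\setminus C_i)\ge0$. Hence $u(C_i)\le-1$ for every $i$, and

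$$0\le u(U\setminus C_1)=u\Big(U\setminus\bigcup_{i=1}^kC_i\Big)+\sum_{i=2}^ku(C_i)\le(|U|-k)-(k-1).$$

So $U$ satisfies (2), and its uniform distribution is a member of $\mathcal M_{\mathcal C}$ that refutes $u$. ∎

**Proof of Lemma 9.** For an up-set $U$, put $D(U):=|U|-2|\min U|$. We must count the up-sets with $D(U)\ge-1$. Write ${\uparrow}X$ for the smallest up-set containing $X$.

*A random up-set.* Let $X$ contain each element independently with probability $\varphi^{-2}$, and note that $1-\varphi^{-2}=\varphi^{-1}$. We have ${\uparrow}X=U$ exactly when $\min U\subseteq X\subseteq U$. Therefore

$$\Pr({\uparrow}X=U)=\varphi^{-2|\min U|}\,\varphi^{-(n-|U|)}=\varphi^{D(U)-n}. \tag{7}$$

We show that, outside a small exceptional family of up-sets, each value of $D$ has probability $O(1/\sqrt n)$.

Let $H$ be the binary entropy function, and fix $\delta\in(0,1/4)$ with $3^{1/3}\,4^{H(\delta)}\le1.6$. We use the standard device of exposing $X$ in two rounds. Write $X=X_1\cup X_2$ with $X_1$ and $X_2$ independent, where $X_i$ contains each element independently with probability $q_i$. We take $q_2=\delta/2$ and $(1-q_1)(1-q_2)=\varphi^{-1}$.

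Among the elements that are not strictly above any element of $X_1$, let $W$ be the set of maximal ones. Then $\min X_1\subseteq W$. Every element is either strictly above a member of $\min X_1$, or below or equal to a member of $W$. So $W$ is a maximal antichain. Put

$$S:=\{y\in W\setminus X_1:\ \text{no element of }X_2\text{ is strictly below }y\}.$$

*Small $S$.* Every element of $W\setminus S$ lies in $X_1$ or above an element of $X_2$, and $\min X_1\subseteq W\setminus S$. Hence

$${\uparrow}X={\uparrow}\big((W\setminus S)\cup X_2\big). \tag{8}$$

Call an up-set *exceptional* if it equals ${\uparrow}(X_1\cup X_2)$ for some pair $(X_1,X_2)$ with $|X_2|\le\delta n$ and $|S|\le\delta n$.

By the theorem of Moon and Moser [12], a graph on $n$ nodes has at most $3^{n/3}$ maximal independent sets. Applied to the comparability graph, this leaves at most $3^{n/3}$ possibilities for $W$. There are at most $2^{H(\delta)n}$ possibilities for each of $S$ and $X_2$. By (8), at most $1.6^n$ up-sets are exceptional.

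*Large $S$.* Reveal $X_1$, which determines $W$. Next reveal $X_2\setminus W$, which determines $S$ because $W$ is an antichain. Then reveal $X_2\cap(W\setminus S)$. At this point $X\setminus S$ is known, and the elements of $S$ still belong to $X_2$ independently with probability $q_2$.

No $y\in S$ lies in ${\uparrow}(X\setminus S)$. By the maximality of $y$, everything strictly above $y$ is strictly above an element of $X_1$, and so is already a non-minimal element of ${\uparrow}(X\setminus S)$. Adding any $r$ elements of $S$ to $X\setminus S$ therefore adds exactly $r$ elements to the up-set, and exactly $r$ to its set of minimal elements. Consequently,

$$D({\uparrow}X)=D\big({\uparrow}(X\setminus S)\big)-|X_2\cap S| .$$

When $|S|>\delta n$, the binomial variable $|X_2\cap S|$ takes any given value with conditional probability $O(1/\sqrt n)$. Also, $\Pr(|X_2|>\delta n)=O(1/n)$ by Chebyshev's inequality. If ${\uparrow}X$ is not exceptional, then $|S|>\delta n$ or $|X_2|>\delta n$. So, uniformly in $d$,

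$$\Pr\big({\uparrow}X\text{ is not exceptional and }D({\uparrow}X)=d\big)=O(1/\sqrt n).$$

By (7), there are $O(\varphi^{n-d}/\sqrt n)$ non-exceptional up-sets with $D(U)=d$. Summing over $d\ge-1$ gives $O(\varphi^n/\sqrt n)$. Adding the exceptional up-sets does not change this order, because $1.6<\varphi$. ∎

**Proof of Theorem 10.** The upper bound follows from Lemmas 8 and 9.

For the lower bound, let $k:=\lfloor(n+1)/(1+\varphi^2)\rfloor$, with $n$ large enough that $k\ge2$. Split $\mathcal X$ into $C=\{c_1,\dots,c_{k-1}\}$ and a set $F$ of $n+1-k$ atoms. Take the $n-1$ judgements

$$\{c_1\}\succeq\{c_2\}\succeq\dots\succeq\{c_{k-1}\},\qquad \{c_{k-1}\}\succeq\{y\}\quad(y\in F).$$

This assessment is elementary, and its digraph is an arborescence.

For each $k$-subset $B$ of $F$, the uniform distribution on $C\cup B$ is compatible and refutes $(\mathcal X\setminus B,B)$. Any refutation $p$ of this comparison has $p(B)>1/2$. If $B\ne B'$ are two such subsets, then $|B\cap B'|\le k-1$, so every compatible $p$ has $p(B\cap B')\le p(C)$. Hence

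$$p(B)+p(B')=p(B\cup B')+p(B\cap B')\le p(F)+p(C)=1 ,$$

and $p$ cannot refute both comparisons. The dimension is therefore at least

$$\binom{n+1-k}{k}=\varphi^{n+1}\Pr(\xi=k),$$

where $\xi$ is binomial with $n+1-k$ trials and success probability $\varphi^{-2}$. The mean of $\xi$ is $k+O(1)$, so $\Pr(\xi=k)=\Theta(1/\sqrt n)$ by Stirling's formula. ∎
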